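\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof that real powers can be made integers in SISO strong stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider proper, real rational, single-input single-output (SISO) plants with the parity interlacing property. Faruqi and Chatterjee construct stable stabilizing controllers for such plants, when the relative degree is at most two, from products of factors $\left(\frac{s+a}{s+b}\right)^m$ with $a,b>0$. Their main theorem says that, if a certain matrix is invertible, the $a$'s and $b$'s can be adjusted to make all the powers integers. They prove it with an asymptotic expansion and the implicit function theorem. We give a proof that uses one linear system and the intermediate value theorem. The idea is to give all factors the same power and to solve for the residues of their product, in which the problem is linear. The proof is constructive and needs no invertibility hypothesis. It covers right half plane zeros of any multiplicity and plants of any relative degree, with no division into cases.

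\medskip
\noindent\textbf{Keywords}: SISO, strong stabilization, parity interlacing, interpolation
\end{abstract}

\section{Introduction}

A plant is \emph{strongly stabilizable} if it can be stabilized, in a single feedback loop, by a controller that is itself stable. Youla, Bongiorno and Lu \cite{YBL} showed that a proper real rational SISO plant is strongly stabilizable exactly when it has the following property.

\begin{definition}{\em
A plant has the \emph{parity interlacing property} (PIP) if any two of its zeros in $[0,\infty]$ are separated by an even number of its real poles, counted with multiplicity.}
\end{definition}

To build the controller, one needs a rational function $U(s)$ that meets interpolation conditions in the right half plane and has neither poles nor zeros there. The classical construction imposes the conditions one at a time \cite{YBL,DFT}. Another argument exponentiates an interpolant of the logarithms of the data and then approximates the result by a rational function \cite{V}. A third approach writes $U$ as an integer power of a function obtained by positive real or Nevanlinna--Pick interpolation; see Dorato, Park and Li \cite{DPL}, Y\"ucesoy and \"Ozbay \cite{YO}, and the summary in \cite[Section 3]{FC}.

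Faruqi and Chatterjee \cite{FC} ask for more structure. In their \emph{Real to Integers} (RTI) method, $U$ is a product of powers of real first order factors, with one factor for each interpolation equation. The earlier constructions are not designed to give this form. The powers solve linear equations and are real, and the main theorem \cite[Theorem 2]{FC} says that the factors can be moved so that the powers become integers. Its proof expands the logarithm of each factor asymptotically, assumes that the leading matrix is invertible, treats the remainder by a Neumann series, and applies the implicit function theorem. Repeated zeros and relative degree two are discussed separately. Higher relative degrees are left open.

In this paper we prove that theorem in three short steps, for all multiplicities and relative degrees at once. We never solve a system of nonlinear equations: we solve a linear system and observe that one polynomial changes sign.

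The product form and its logarithmic equations come from \cite{FC}. Interpolating roots of the data and then taking a power is the device of \cite{DPL,YO}. Interpolation with a prescribed denominator is classical; see \cite{AL} for its use with positive real functions. Our contribution is to combine these ideas, and to notice that prescribing simple real poles forces real zeros, and hence the RTI form.

\section{Motivation for the approach}

With a single interpolation condition, the theorem can be seen directly.

\begin{example}{\em
For the plant in \cite[Example 6]{FC}, the only condition is $U(3)=1/15$. Let $U=\left(\frac{s+a}{s+17}\right)^m$. Instead of fixing $a$ and solving for $m$, fix $m$ and solve for $a$:
\[
\frac{3+a}{20}=15^{-1/m},\qquad a=20\cdot 15^{-1/m}-3 .
\]
As $m$ grows, $a$ tends to $17$, so it is eventually positive. In fact every integer $m\ge2$ works. $\blacksquare$}
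\end{example}

With several factors, the equations are nonlinear in the $a$'s. However, if all powers equal $m$, then $U=F^m$, where
\[
F(s)=\prod_k\frac{s+a_k}{s+b_k}=1+\sum_k\frac{c_k}{s+b_k}
\]
for distinct $b$'s. The conditions on $F$ are linear in the $c$'s. For large $m$, the $m^{\rm th}$ roots of the data are close to $1$, so the $c$'s are small. The numerator of $F$ is then close to its denominator, whose roots are real, simple and negative. The proof below consists of these observations.

\section{Background theory}\label{bg}

This section is standard \cite{DFT,V}. By RHP we mean $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$. A real rational function is \emph{stable} if it has no pole in the RHP. A controller $C$ \emph{strongly stabilizes} $P$ if $C$, $1/(1+PC)$ and $P/(1+PC)$ are stable.

Let $P\ne0$ be proper and real rational, of relative degree $d\ge0$. Write $P=N/D$, where $N$ and $D$ are stable and have no common RHP zero. For instance, write $P$ in lowest terms and divide both polynomials by $(s+1)^n$, where $n$ is the degree of the denominator.

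We call the RHP zeros of $N$ the \emph{nodes}. Let $q$ be the number of finite nodes, counted with multiplicity. If $d\ge1$, then $\infty$ is a node of multiplicity $d$, and we regard it as real.

\begin{definition}{\em
For functions $G$ and $H$ analytic near the nodes, $G\equiv H$ means that $G-H$ vanishes at each node to at least the multiplicity of that node. This relation respects sums and products.}
\end{definition}

Suppose that $U$ and $1/U$ are stable and $U\equiv D$. Then
\begin{equation}\label{C}
C=\frac{U-D}{N}
\end{equation}
is stable, and so are $1/(1+PC)=D/U$ and $P/(1+PC)=N/U$. Thus $C$ strongly stabilizes $P$, and our task is to find such a $U$.

The RHP zeros of $D$ are the RHP poles of $P$, with the same multiplicities. So the PIP says precisely that $D$ has the same sign at all real nodes. This also explains why the PIP is necessary. If $C$ strongly stabilizes $P$, then $U=D+NC$ has no RHP zero, because $D/U$ and $N/U$ are stable. Hence $U$ has one sign on $[0,\infty]$, and it equals $D$ at the nodes.

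Assume the PIP from now on. Multiply $N$ and $D$ by a real constant so that $D>0$ at the real nodes, and $D(\infty)=1$ if $d\ge1$. On small disjoint discs about the nodes, choose an analytic logarithm $L$ of $D$, with real values at real nodes and conjugate values at conjugate nodes. Then
\begin{equation}\label{L}
e^{L}=D,\qquad \overline{L(\bar s)}=L(s),\qquad L(\infty)=0\ \mbox{ if } d\ge1 .
\end{equation}

\section{The new proof}

\subsection{The form of $U(s)$}

Put $r=q+\max(d-1,0)$. Following \cite{FC}, we seek
\begin{equation}\label{U}
U=\prod_{k=1}^r f_k^{m_k},\qquad f_k(s)=\frac{s+a_k}{s+b_k},\qquad a_k,b_k>0 .
\end{equation}
The principal logarithm $\ln f_k$ is analytic in the RHP and vanishes at $\infty$. The RTI equations for the powers are
\begin{equation}\label{RTI}
\sum_{k=1}^r m_k\ln f_k\equiv L .
\end{equation}

Matching at the nodes means equating $q+d$ Taylor coefficients, taken in the variable $1/s$ at $\infty$. When $d\ge1$, the values at $\infty$ agree automatically. So Eq.~(\ref{RTI}) consists of exactly $r$ scalar equations. If $r=0$, we simply have $U=1$.

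\subsection{Existence of integer solutions}

\begin{theorem}\label{main}
Let $P\neq0$ be a proper real rational plant with the PIP, and let $b_1,\dots,b_r$ be any distinct positive numbers. There is an $m_0>0$ such that, for every real $m$ with $|m|\ge m_0$, Eq.~(\ref{RTI}) holds with
\[
m_1=\dots=m_r=m
\]
and suitable positive $a_1,\dots,a_r$. These $a_k$ depend continuously on $m$ and tend to $b_k$ as $|m|\to\infty$. Whenever such an $m$ is an integer, Eqs.~(\ref{U}) and (\ref{C}) give a strongly stabilizing controller.
\end{theorem}

\noindent\textbf{Proof:} \emph{Step 1: interpolate.} For real $t$, we look for $c_1,\dots,c_r$ with
\begin{equation}\label{F}
F:=1+\sum_{k=1}^r\frac{c_k}{s+b_k}\equiv e^{tL}.
\end{equation}
As counted above, this is an $r\times r$ linear system $\mathbf{M}\mathbf{c}=\mathbf{w}(t)$. The matrix does not depend on $t$. The vector $\mathbf{w}(t)$ lists Taylor coefficients of $e^{tL}-1$, so it is continuous and $\mathbf{w}(0)=\mathbf{0}$.

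If $\mathbf{M}\mathbf{c}=\mathbf{0}$, then $\sum c_k/(s+b_k)$ has at most $r$ poles but at least $q+\max(d,1)=r+1$ zeros, counting multiplicities and $\infty$. It therefore vanishes identically, and $\mathbf{c}=\mathbf{0}$. So Eq.~(\ref{F}) has a unique solution, which is continuous in $t$ and zero at $t=0$. The solution is real, because by Eq.~(\ref{L}) the function $\overline{F(\bar s)}$ also satisfies Eq.~(\ref{F}).

\medskip
\emph{Step 2: factor.} Let $B=\prod(s+b_k)$. Then $A=BF$ is a real monic polynomial of degree $r$, and it tends to $B$ as $t\to0$. Surround the points $-b_k$ by disjoint closed intervals of the negative real axis. The polynomial $B$ has opposite signs at the two ends of each interval, and hence so does $A$ for small $|t|$. Thus $A$ has a root $-a_k$ in each interval. These are all of its roots, so
\[
F=\prod_{k=1}^r f_k,\qquad a_k>0 .
\]
Being simple roots, the $-a_k$ vary continuously with $t$, and $a_k=b_k$ at $t=0$.

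\medskip
\emph{Step 3: take the power.} Let $E=\sum\ln f_k-tL$, so that $e^{E}=Fe^{-tL}\equiv1$. At each node, the value of $E$ lies in $2\pi i\mathbb{Z}$ and tends to $0$ with $t$, so it is $0$ for small $|t|$. Since $e^E-1=E\,(1+E/2+\cdots)$, it follows that $E\equiv0$. Taking $t=1/m$ and multiplying by $m$ gives Eq.~(\ref{RTI}).

If $m$ is an integer, then $U=F^m$ is real rational, its zeros and poles are negative, and $U=De^{mE}\equiv D$. By Section~\ref{bg}, the controller in Eq.~(\ref{C}) strongly stabilizes $P$. $\blacksquare$

\subsection{Recovering the RTI results}

Our $a_k$ and $b_k$ play the roles of $a_{2k-1}$ and $a_{2k}$ in \cite{FC}.

\begin{remark}[Integer powers]{\em
For $d\le1$ and simple finite nodes $z_n$, Eq.~(\ref{RTI}) reads
\[
\sum_{k=1}^q m_k\ln f_k(z_n)=\ln D(z_n),\qquad 1\le n\le q .
\]
This is the system of \cite[Theorem 2]{FC}, so that theorem is contained in Theorem~\ref{main}. The matrix assumed invertible there has entries $-1/(z_n+b_k)$. It is our $-\mathbf{M}$, which Step 1 shows to be invertible for all distinct positive $b$'s. Moving $m$ from a large real value to an integer moves the $a$'s continuously, as the RTI method requires.}
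\end{remark}

\begin{remark}[Real powers]{\em
For any positive $a$'s and $b$'s, the complex conjugate of a solution $(m_1,\dots,m_r)$ of Eq.~(\ref{RTI}) is again a solution, by Eq.~(\ref{L}). So the powers are real whenever the equations determine them. Since strong stabilizability implies the PIP, this gives \cite[Theorem 1]{FC}.}
\end{remark}

\begin{remark}[Repeated zeros and relative degree two]{\em
At a repeated node, Eq.~(\ref{RTI}) already includes the differentiated equations used in \cite{FC}. For $d=2$, that paper uses $r=q+1$ factors and a fixed premultiplier $U_p=(s+\alpha)/(s+\beta)$, with $\alpha,\beta>0$ chosen so that $D/U_p=1+O(s^{-2})$. We do not need the premultiplier. To retain it, apply Theorem~\ref{main} to the factorization $P=(N/U_p)/(D/U_p)$ and multiply the resulting product by $U_p$. The equation at $\infty$ is then $\sum m_k(a_k-b_k)=0$, as in \cite[Theorem 4]{FC}.}
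\end{remark}

\begin{remark}[Unequal powers]{\em
The proof in \cite{FC} shows in passing that the large powers can be prescribed independently. The existence theorem does not need this. For completeness, Appendix~\ref{app} derives it in our more general setting.}
\end{remark}

\subsection{Finding a suitable power}

For every positive integer $m$, the solution of Eq.~(\ref{F}) with $t=1/m$ satisfies $F^m\equiv D$. One can therefore try $m=1,2,\dots$, always with the same matrix $\mathbf{M}$, and stop when all roots of $A$ are real and negative. Theorem~\ref{main} guarantees that the search ends. The resulting $U$ has degree at most $mr$. We make no claim that this degree is minimal.

\section{Examples}

All numbers in the following examples are exact.

\begin{example}[A repeated RHP zero]{\em
Let
\[
P=\frac{(s-3)^2}{(s-1)^2(s+1)},\qquad N=\frac{(s-3)^2}{(s+1)^3},\qquad D=\left(\frac{s-1}{s+1}\right)^2 .
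\]
Here $q=2$, $d=1$ and $r=2$. Take $(b_1,b_2)=(17,27)$ and $m=2$. Equation~(\ref{F}) asks for $F(3)=1/2$ and $F'(3)=1/8$, that is,
\[
\frac{c_1}{20}+\frac{c_2}{30}=-\frac12,\qquad \frac{c_1}{400}+\frac{c_2}{900}=-\frac18 .
\]
So $(c_1,c_2)=(-130,180)$ and $A=s^2+94s+9$, which has two negative roots. With $U=F^2$, Eq.~(\ref{C}) gives the strongly stabilizing controller
\[
C=\frac{104\,(s+1)(s^3+69s^2+259s-225)}{(s+17)^2(s+27)^2}. \qquad\blacksquare
\]}
\end{example}

\begin{example}[Relative degree three]{\em
Let
\[
P=\frac{s-5}{(s-3)(s+3)^3},\qquad N=\frac{s-5}{(s+3)^4},\qquad D=\frac{s-3}{s+3}.
\]
Here $q=1$, $d=3$ and $r=3$. Take $(b_1,b_2,b_3)=(10,30,90)$ and $m=2$. We need $F(5)=1/2$ and $F=1-3s^{-1}+\frac92s^{-2}+O(s^{-3})$, that is,
\[
\frac{c_1}{15}+\frac{c_2}{35}+\frac{c_3}{95}=-\frac12,\qquad
c_1+c_2+c_3=-3,\qquad
10c_1+30c_2+90c_3=-\frac92 .
\]
So $(c_1,c_2,c_3)=(-12.1125,\ 11.725,\ -2.6125)$ and
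\[
A=s^3+127s^2+3514.5\,s+4065 .
\]
The signs of $A$ at $s=0,-10,-60,-100$ alternate, so its three roots are negative. Hence $U=F^2$ has the form of Eq.~(\ref{U}) and yields a strongly stabilizing controller. $\blacksquare$}
\end{example}

\section{Conclusions}

Once the poles are fixed and the powers are taken equal, the RTI interpolation problem is linear. For a large common power, its solution is close to $1$, and sign changes show that its zeros are real and negative. This proves the integer-power theorem of \cite{FC} for every nonzero proper real rational plant with the PIP, including relative degrees above two. We have not addressed the choice of poles, or of unequal powers, that gives the lowest controller order.

\begin{thebibliography}{9}

\bibitem{YBL} D.~C. Youla, J.~J. Bongiorno and C.~N. Lu, Single-loop feedback-stabilization of linear multivariable dynamical plants, \emph{Automatica} 10 (1974), 159--173.

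\bibitem{DFT} J.~C. Doyle, B.~A. Francis and A.~R. Tannenbaum, \emph{Feedback Control Theory}, Macmillan, 1992.

\bibitem{V} M. Vidyasagar, \emph{Control System Synthesis: A Factorization Approach}, MIT Press, 1985.

\bibitem{DPL} P. Dorato, H.~B. Park and Y. Li, An algorithm for interpolation with units in $H^\infty$, with applications to feedback stabilization, \emph{Automatica} 25 (1989), 427--430.

\bibitem{YO} V. Y\"ucesoy and H. \"Ozbay, On the real, rational, bounded, unit interpolation problem in $\mathcal{H}_\infty$ and its applications to strong stabilization, \emph{Transactions of the Institute of Measurement and Control} 41 (2019), 476--483.

\bibitem{FC} A.~H. Faruqi and A. Chatterjee, New method for SISO strong stabilization with advantages over existing methods, arXiv:2312.01920. Our references follow the numbering of this version. See also their paper New method for SISO strong stabilization with advantages over Nevanlinna--Pick interpolation, \emph{IEEE Transactions on Automatic Control} (2025), 4774--4779.

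\bibitem{AL} D. Alpay and I. Lewkowicz, ``Wrong'' side interpolation by low degree positive real rational functions, arXiv:1704.06239.

\end{thebibliography}

\appendix
\section{Independently prescribed powers}\label{app}

The following argument is that of \cite{FC}, shortened by using Step 1 and an integral formula. It is the only place where we use the implicit function theorem, and nothing above depends on it.

\begin{theorem}
Under the hypotheses of Theorem~\ref{main}, let $m_1,\dots,m_r$ be real numbers, all of sufficiently large absolute value. Then Eq.~(\ref{RTI}) holds for suitable positive $a_1,\dots,a_r$.
\end{theorem}

\noindent\textbf{Proof:} Put $t_k=1/m_k$ and $a_k=b_k+t_kx_k$. Then
\[
m_k\ln f_k=\int_0^{x_k}\frac{du}{s+b_k+t_ku}.
\]
The integral and its Taylor coefficients at the nodes are smooth in $(x_k,t_k)$ wherever $b_k+t_kx_k>0$, including at $t_k=0$. As in Step 1, there are unique real numbers $\Phi_k(\mathbf{x},\mathbf{t})$ with
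\[
\sum_{k=1}^r\frac{\Phi_k(\mathbf{x},\mathbf{t})}{s+b_k}\equiv\sum_{k=1}^r\int_0^{x_k}\frac{du}{s+b_k+t_ku}-L .
\]
The map $\Phi$ is smooth, since it is $\mathbf{M}^{-1}$ applied to Taylor coefficients of the right side. Equation~(\ref{RTI}) says that $\Phi=\mathbf{0}$. At $\mathbf{t}=\mathbf{0}$ the integrals equal $x_k/(s+b_k)$, so $\Phi(\mathbf{x},\mathbf{0})=\mathbf{x}-\mathbf{x}^0$ for a fixed real vector $\mathbf{x}^0$. By the implicit function theorem, $\Phi=\mathbf{0}$ has a solution $\mathbf{x}$ near $\mathbf{x}^0$ for every small $\mathbf{t}$. The corresponding $a_k$ are near $b_k$, and hence positive. $\blacksquare$

\end{document}
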